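# The Value of Screening with Many Goods: The Exact Exponent of the Loss from Pure Bundling under Smooth Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist with zero costs sells $n$ groups of goods to an additive buyer. Valuations are i.i.d. across groups and may be correlated within a group. They have a smooth positive density that satisfies moment and isoperimetric conditions. Pure bundling leaves surplus of order $\sqrt{n\ln n}$ unextracted. We show that the optimal mechanism recovers $n^{\alpha+o(1)}$ of it, where $\alpha=1-\frac{1}{2(1-\rho)}$. Here $\rho\in(0,1]$ is the efficiency of the sample mean as an estimator of the scale of valuations, relative to the best convex statistic. If $\rho=1$, the gain vanishes faster than any power of $n$. Thus the total gain from optimal screening tends to zero if $\rho>1/2$ and to infinity if $\rho<1/2$.

## 1 Introduction

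Revenue-maximizing mechanisms for several goods are known only in special cases. They can require infinitely many lotteries even for two independent goods (Daskalakis, Deckelbaum and Tzamos, 2017). Yet sellers with large catalogs often post one price for everything.

The standard explanation is the law of large numbers: with many independent goods, pure bundling extracts a share of the surplus that tends to one (Armstrong, 1999; Bakos and Brynjolfsson, 1999). But this compares bundling with the unattainable first-best. The amount that bundling fails to extract grows without bound, and the law of large numbers does not say how much of it a better mechanism could recover.

Frick, Iijima and Ishii (2024) draw attention to this distinction in a different limit, with a fixed set of goods and increasingly precise seller information. They show that bundling and the optimal mechanism have the same leading-order gap to the first-best, and they ask for the lower-order terms that separate the two. This paper answers the corresponding question in the many-good limit, where the dimension of the screening problem grows.

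The seller has $n$ groups of goods and no costs. The additive buyer's valuations are i.i.d. across groups, with a smooth positive density satisfying Assumption 1 below. Theorem 1 shows that the optimal mechanism, with arbitrary menus and lotteries, beats the best bundle price by

$$n^{\alpha+o(1)},\qquad \alpha=1-\frac1{2(1-\rho)}.$$

The number $\rho$ comes from an estimation problem. Suppose all valuations were multiplied by an unknown factor. Then $\rho$ measures how well the value of the grand bundle estimates this factor, compared with the best convex statistic. In many examples it is the ordinary Cramér–Rao efficiency of the sample mean.

The formula has a threshold at $\rho=1/2$. Above it, one posted price earns the optimal revenue up to an *additive* error that vanishes, although revenue grows linearly and the unextracted surplus diverges. For i.i.d. half-normal values, the error is about $n^{-3.03}$. Below the threshold, the gain from screening grows polynomially. Both cases arise in simple examples. If values are independent exponentials and one good in ten has $r$ times the mean of the others, the gain vanishes for $r<6$ and diverges for $r>6$.

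The proof has three parts.

1. The seller can gain by serving those excluded buyers for whom the best convex statistic does not indicate a low scale. Their probability determines $\alpha$.
2. Non-convex statistics do not help. We remove their contribution by mean-preserving spreads that hold the value of the grand bundle fixed.
3. Screening the buyers who already purchase costs more in withheld goods than it saves in rents, up to an error of the same order as in the first part.

### 1.1 Related Literature

The closest papers are Frick, Iijima and Ishii (2024), Armstrong (1999) and Bakos and Brynjolfsson (1999). The many-good bounds in the last two, and in Hart and Nisan (2017) and Ma and Simchi-Levi (2021), use the first-best as the benchmark. Here that benchmark cannot certify an error below order $\sqrt{n\ln n}$, whereas the true error is always polynomially smaller.

Other work asks when bundling is exactly optimal (Manelli and Vincent, 2006; Daskalakis, Deckelbaum and Tzamos, 2017; Haghpanah and Hartline, 2021). It is optimal for i.i.d. exponential values (Giannakopoulos, 2015), but not for many i.i.d. uniform values (Daskalakis, Deckelbaum and Tzamos, 2017). Example 1 quantifies the loss along a family that joins these two cases. Constant-factor guarantees (Babaioff et al., 2020; Huang, 2026) and approximation schemes (Lin, Shi and Xie, 2026) cover all independent distributions, but they control only a fixed relative error.

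Several ingredients of the proof are borrowed. Integration along rays follows Wilson (1993) and Armstrong (1996). Mean-preserving spreads serve as multipliers on convexity in Rochet and Choné (1998) and Daskalakis, Deckelbaum and Tzamos (2017). Huang (2026) bounds the variation of bundle value minus utility by the value of unallocated goods, one coordinate at a time. We need a related bound that is restricted to buyers above the bundle price and is sharper near that price.

## 2 Setting

A seller with zero costs has $n$ groups of $d$ goods each. The buyer's type is $\theta=(\theta^1,\dots,\theta^n)$, where the vectors $\theta^i\in\mathbb R^d_{++}$ are i.i.d. with density $f$. We fix $d$ and $f$ and let $n$ grow. The case $d=1$ is that of i.i.d. goods. Taking $d>1$ allows goods to be heterogeneous, and correlated within a group.

Write $x$ for a draw from $f$, and let $s(x)=\mathbf 1\cdot x$ have mean $\mu$ and variance $\sigma^2$. The grand bundle is worth $S=\sum_i s(\theta^i)$.

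A mechanism specifies allocation probabilities $q(\theta)\in[0,1]^{nd}$ and a payment $t(\theta)$. It must satisfy

$$u(\theta):=\theta\cdot q(\theta)-t(\theta)\ge\max\{0,\ \theta\cdot q(\theta')-t(\theta')\}\quad\text{for all }\theta,\theta'.$$

Mechanisms correspond to nonnegative convex functions $u$ with $\nabla u\in[0,1]^{nd}$. Moreover, $q=\nabla u$ almost everywhere, and revenue is $\mathbb E[\theta\cdot\nabla u-u]$ (Rochet, 1987).

Let $R_n^{\rm SB}$ be the supremum of revenue over all mechanisms. Let $R^{\rm FB}_n=n\mu$ and $R_n^{\rm bd}=\max_p p\,\mathbb P(S\ge p)$, and fix an optimal bundle price $p=p_n$.

The ***scale score*** of $f$ is

$$h(x):=-d-x\cdot\nabla\ln f(x).$$

Its second moment is the Fisher information about a factor that multiplies all valuations. The following assumption is maintained throughout.

**Assumption 1.**

1. *The density $f$ is positive and $C^\infty$ on $\mathbb R^d_{++}$.*
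2. *The variables $s$, $h$ and $x\cdot\nabla h$ have finite moments of all orders.*
3. *There is $C_f$ such that $\mathbb E|U-\mathbb EU|\le C_f\,\mathbb E\sum_g x_g|\partial_gU|$ for every integrable, locally Lipschitz $U$.*

Part 3 is Cheeger's isoperimetric inequality for log-valuations. For $d=1$, it holds whenever the cdf satisfies $F(1-F)\le Cxf(x)$.

The assumption covers gamma, Weibull and lognormal values and their independent products. It also covers every nondegenerate multivariate Gaussian conditioned on the positive orthant (Appendix A.5). It excludes discrete and uniform distributions.

## 3 Main Result

### 3.1 The Exponent

Define the ***convex information*** $I$ and the ***efficiency*** $\rho$ by

$$I:=\sup\left\{\frac{(\mathbb E[x\cdot\nabla U])^2}{\operatorname{Var}U}:\ U\text{ convex and Lipschitz},\ \mathbb E[x\cdot\nabla U]>0\right\},\qquad \rho:=\frac{\mu^2}{\sigma^2I}.$$

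The ratio inside the supremum is the asymptotic precision, per observation, of estimating scale by matching the sample mean of $U$. The choice $U=s$ gives $\mu^2/\sigma^2$. Proposition 1 below shows that $0<\rho\le1$. Set

$$\alpha:=1-\frac1{2(1-\rho)},$$

with $\alpha=-\infty$ if $\rho=1$.

**Theorem 1.** *Under Assumption 1, if $\rho<1$, then*

$$R_n^{\rm SB}-R_n^{\rm bd}=n^{\alpha+o(1)}.$$

*If $\rho=1$, then $R_n^{\rm SB}-R_n^{\rm bd}=O(n^{-r})$ for every $r$.*

Since $\alpha<1/2$, all but a polynomially small fraction of the gap between bundling and the first-best is unavoidable.

**Corollary 1.** *Under Assumption 1,*

$$R^{\rm FB}_n-R^{\rm SB}_n\sim R^{\rm FB}_n-R^{\rm bd}_n\sim\sigma\sqrt{n\ln n}.$$

*The difference $R^{\rm SB}_n-R^{\rm bd}_n$ tends to zero if $\rho>1/2$ and to infinity if $\rho<1/2$.*

The proof also restricts the form of optimal mechanisms. Let $D(\theta):=\theta\cdot(\mathbf 1-q(\theta))$ be the total value withheld from the buyer.

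**Corollary 2.** *Suppose Assumption 1 holds and $\rho>1/2$. For any sequence of mechanisms earning at least $R_n^{\rm bd}$, there are numbers $p'_n$ such that $D\to0$ and $t-p_n'\to0$ in probability.*

Neither quantity is divided by $n$. A typical buyer therefore receives essentially everything, at essentially one price.

### 3.2 Computing the Exponent

Let $\bar h$ be the projection of $h$ in $L^2(f)$ onto the closed cone of convex functions. We call $\bar h$ the ***ironed score***.

**Proposition 1.** *Under Assumption 1:*

1. *$I=\mathbb E\bar h^2$. Hence $\mu^2/\sigma^2\le I\le\mathbb Eh^2$, and $I$ equals the Fisher information $\mathbb Eh^2$ exactly when $h$ is convex.*
2. *$I$ is additive across independent sets of goods.*
3. *If $d=1$ and $h$ is concave, then $\rho=1$.*

**Example 1 (from exponential to uniform).** Let $d=1$ and $f(x)\propto e^{-x^k}$ with $k\ge1$. Then $h=kx^k-1$ is convex, $I=k$, and

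$$\frac1\rho=k\left(\frac{\Gamma(1/k)\Gamma(3/k)}{\Gamma(2/k)^2}-1\right).$$

| $k$ | $1$ | $2$ | $4$ | $8$ | $k\to\infty$ |
|---|---|---|---|---|---|
| $\rho$ | $1$ | $0.876$ | $0.604$ | $0.349$ | $0$ |
| $\alpha$ | $-\infty$ | $-3.03$ | $-0.26$ | $0.23$ | $1/2$ |

In the half-normal case $k=2$, the exponent is exactly $(\pi-4)/(2\pi-6)$.

**Example 2 (heterogeneous goods).** Each group has ten independent exponential values, one with mean $r$ and nine with mean $1$. The score is affine and $I=10$. Thus $\rho=(9+r)^2/(10(9+r^2))$, which exceeds $1/2$ exactly when $r<6$.

**Example 3 (correlated goods).** Let $f$ be $\mathcal N(\theta^*,\Sigma)$ conditioned on the positive orthant. Then $h=x\cdot\Sigma^{-1}(x-\theta^*)-d$ is convex, and $I=2d+\theta^*\cdot\Sigma^{-1}\mathbb Ex$.

**Example 4 (convexity matters).** For a lognormal value, $h$ is concave, so $\rho=1$. The ordinary Cramér–Rao efficiency of the sample mean can be arbitrarily close to zero in this family. Using it in place of $\rho$ would give the wrong exponent.

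## 4 Main Ideas behind Theorem 1

This section states the two halves of the theorem and explains them informally. The proofs are in the Appendix.

### 4.1 Which Excluded Buyers Are Worth Serving?

Let $T_0=\sum_ih(\theta^i)$. Integration by parts writes revenue as $\mathbb E[u(T_0-1)]$. So the seller would like to give rents to types with a positive score. Since $u$ must be convex, she can target them only through a statistic such as $\bar T=\sum_i\bar h(\theta^i)$.

The bundle price lies about $\sqrt{\ln n}$ standard deviations below the mean of $S$, and it excludes a fraction $n^{-1/2+o(1)}$ of buyers. The squared correlation of $S$ and $\bar T$ is $\rho$. Conditioning on $\bar T\approx0$ therefore multiplies the variance of $S$ by $1-\rho$, so

$$\mathbb P(S<p,\ \bar T>0)=n^{-\frac1{2(1-\rho)}+o(1)}.$$

Each such buyer is worth an amount of order $n$. This gives the exponent $\alpha$.

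To reach these buyers, the seller adds a ***basic plan***. The buyer pays an entry fee and then, separately in each group, chooses from a fixed finite menu of priced lotteries.

**Proposition 2.** *Suppose Assumption 1 holds, $\rho<1$ and $\alpha'<\alpha$. There is a basic plan, in which only the entry fee depends on $n$, such that offering it alongside the grand bundle at price $p$ earns at least $R_n^{\rm bd}+n^{\alpha'}$ for all large $n$.*

### 4.2 Why No Mechanism Gains More

For the converse, we use the convexity of $u$ to replace $T_0$ by a statistic $T$ whose variance is close to $nI$. The mean-preserving spreads that achieve this must not move any type across the bundle price. We therefore offset spreads in one group against spreads in others.

We then integrate by parts with a weight $A\in[0,1]$, which equals one below the bundle price and decays above it. The remaining weight $1-A$ gives a penalty for withholding goods. We choose $A$ so that the other terms nearly cancel close to the bundle price, except on a slight enlargement of the rare event above. Assumption 1.3 shows that the penalty absorbs what is left.

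**Proposition 3.** *Suppose Assumption 1 holds, and fix a real number $\alpha'>\alpha$. For all large $n$ and every mechanism with revenue $R\ge R_n^{\rm bd}$, there is a number $p'$ such that*

$$R-R_n^{\rm bd}+\mathbb E\big[D+|t-p'|\,;\ S\ge p+\sqrt n\big]\le n^{\alpha'}.$$

Propositions 2 and 3 give Theorem 1. Together with Lemma A.2, they give both corollaries.

## 5 Discussion

Under Assumption 1, a convex least-squares regression for a single group determines the exponent of the gain from screening. When that exponent is negative, a one-dimensional pricing problem gives the optimal revenue up to $o(1)$.

The theorem does not identify subpolynomial factors, so it does not decide whether the gain vanishes at $\rho=1/2$. It also says nothing about production costs or about densities with jumps. Finally, the basic plan uses lotteries, and we do not know when deterministic mechanisms attain the same exponent.

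## A Appendix: Proofs

### A.1 Preliminaries

Write $\ell=\sqrt{n\ln n}$, and let $\mathbf f$ be the density of $\theta$. Constants $c,C>0$ may depend on $f$ and on parameters fixed before $n$. They never depend on $n$ or on the mechanism.

A statement holds ***typically*** if it fails with probability $O(n^{-r})$ for every $r$. We write $o_*$ for a quantity that is $O(n^{-r})$ for every $r$. The integrands below have $L^2$ norms polynomial in $n$. By Cauchy–Schwarz, restricting them to a typical event changes their expectations by $o_*$.

Take $n$ i.i.d. variables with finite moments of all orders, and fix $\varepsilon>0$. Typically, each is at most $n^\varepsilon$ in absolute value, and their sum is within $n^{1/2+\varepsilon}$ of its mean. This follows from Markov's inequality, because every $L^r$ norm of the centered sum is $O(\sqrt n)$.

If $\varphi$ is locally Lipschitz and $\varphi$, $\theta\cdot\nabla\varphi$ and $\varphi T_0$ are integrable, then

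$$\mathbb E[\theta\cdot\nabla\varphi]=\mathbb E[\varphi T_0].\tag{1}$$

Indeed, along almost every ray, the function $r\mapsto e^{ndr}(\varphi\mathbf f)(e^r\theta)$ and its derivative are integrable on $\mathbb R$. So the derivative integrates to zero. In particular, $\mathbb Eh=0$, $\mathbb E[sh]=\mu$ and $\mathbb Eh^2=\mathbb E[x\cdot\nabla h]$.

The next lemma is a standard moderate-deviation estimate (cf. Rubin and Sethuraman, 1965).

**Lemma A.1.** *Let $X_i$ be i.i.d. centered vectors with finite moments of all orders and covariance $\Sigma$. Then $\ell^{-1}\sum_{i\le n}X_i$ satisfies the large deviation principle with speed $\ln n$ and rate function $z\mapsto\sup_\lambda(\lambda\cdot z-\lambda\cdot\Sigma\lambda/2)$.*

*Proof.* Typically, every $X_i$ equals $X_i':=X_i\mathbf 1\{\|X_i\|\le n^{1/4}\}$. Taylor expansion gives

$$\frac n{\ln n}\ln\mathbb E\exp\big(\lambda\cdot X_1'\sqrt{\ln n/n}\big)\to\lambda\cdot\Sigma\lambda/2.$$

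Apply the Gärtner–Ellis theorem. ∎

The following argument is the comparison of intensive and extensive margins in Frick, Iijima and Ishii (2024).

**Lemma A.2.** *We have $n\mu-p\sim R^{\rm FB}_n-R_n^{\rm bd}\sim\sigma\ell$, and*

$$\mathbb E[T_0;S\ge p]=\mathbb P(S\ge p).\tag{2}$$

*Proof.* At a price $\tilde p\ge0$, the gap to the first-best equals $n\mu-\tilde p+\tilde p\,\mathbb P(S<\tilde p)$. It is at least $\max\{n\mu-\tilde p,\ \mathbb E[S;S<\tilde p]\}$.

Fix a small $\eta>0$. By Lemma A.1, the price $n\mu-(1+\eta)\sigma\ell$ has gap $(1+\eta+o(1))\sigma\ell$. Every price above $n\mu-(1-\eta)\sigma\ell$ has gap at least $n^{1-(1-\eta)^2/2-o(1)}$, which is of larger order than $\ell$. Letting $\eta\to0$ proves the first claim.

By (1), the revenue at price $\tilde p$ is $\mathbb E[(S-\tilde p)_+(T_0-1)]$. Its first-order condition is (2). ∎

### A.2 Proof of Proposition 1

Let $\mathcal C$ be the cone of convex functions in $L^2(f)$. For a smooth, compactly supported field $m(x)$ of positive semidefinite $d\times d$ matrices, define

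$$b_m:=f^{-1}\sum_{g,g'}\partial_g\partial_{g'}(m_{gg'}f).$$

A function $U\in L^2(f)$ satisfies $\mathbb E[Ub_m]\ge0$ for all $m$ exactly when its distributional Hessian is positive semidefinite, that is, when $U\in\mathcal C$. So $\mathcal C$ is the polar of the convex cone $\{-b_m\}$, and it is closed. Moreau's decomposition for polar cones gives

$$\sup_{U\in\mathcal C\setminus\{0\}}\frac{\mathbb E[Uh]}{\|U\|_2}=\|\bar h\|_2=\inf_m\|h+b_m\|_2.\tag{3}$$

The projection is characterized by $\mathbb E[(h-\bar h)U]\le0$ for all $U\in\mathcal C$, with equality at $U=\bar h$. Equality also holds for every affine $U$.

*Part 1.* Every $U\in\mathcal C$ is an increasing limit of maxima of finitely many supporting affine functions. By dominated convergence, this limit also holds in $L^2$. The supremum in (3) can therefore be taken over centered Lipschitz $U$, and by (1) it equals $\sqrt I$. The remaining claims follow from the choice $U=s$ and from $\|h\|_2^2=\|\bar h\|_2^2+\|h-\bar h\|_2^2$.

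*Part 2.* For independent components, $h=h_1+h_2$. Averaging a convex function over one component leaves a convex function of the other. Hence $\bar h_1+\bar h_2$ satisfies the characterization of the projection.

*Part 3.* The residual $e=h-(\mu/\sigma^2)(x-\mu)$ is concave and orthogonal to all affine functions. Unless it is zero, it therefore changes sign twice, with pattern $(-,+,-)$. A convex $U$ minus its chord through the two crossing points has, weakly, the opposite pattern. Thus $\mathbb E[Ue]\le0$ and $\bar h=(\mu/\sigma^2)(x-\mu)$. ∎

### A.3 Proof of Proposition 2

Since $\rho<1$, the functions $1,s,\bar h$ are linearly independent. The projection of $h$ on their span is $\bar h$.

Approximate $\bar h$ in $L^2$ by a maximum $U$ of finitely many affine functions, and let $\hat h$ be the projection of $h$ on the span of $1,s,U$. As $U\to\bar h$, the coefficient of $U$ tends to one and $\hat h\to\bar h$. So we may take $\hat h$ to be a maximum of finitely many affine functions, with $J:=\mathbb E\hat h^2>\mu^2/\sigma^2$ arbitrarily close to $I$.

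Define

$$Y=\sum_i\hat h(\theta^i),\qquad X=S-n\mu-\frac\mu JY,\qquad N=T_0-Y.$$

These sums are centered and mutually uncorrelated. Their variances per group are $J$, $\sigma^2-\mu^2/J$ and $\mathbb Eh^2-J$.

Let $\Lambda$ bound the absolute values of the partial derivatives of $\hat h$. Fix $\eta>0$, and choose $\beta>0$ with $2\beta\le\min\{1/\Lambda,\mu/J\}$. Consider

$$u=\max\big\{0,\ S-p,\ \beta[Y-\eta\ell+\Lambda(S-p)]\big\}.$$

The affine pieces of $\beta(\hat h+\Lambda s)$ have gradients in $[0,1]^d$, so the third term is the utility from a basic plan. Put $w=u-(S-p)_+\ge0$. By (1), the gain over bundling is $\mathbb E[w(Y+N-1)]$. Let

$$\gamma(\eta)=\frac{\eta^2}{2J}+\frac{(\sigma+\mu\eta/J)^2}{2(\sigma^2-\mu^2/J)}.$$

*Positive part.* Take $\eta'>\eta$. If $(S-n\mu,Y,N)/\ell$ lies in a small neighborhood of $(-\sigma,\eta',0)$, then both $w$ and $Y+N-1$ exceed $c\ell$ for large $n$. By Lemma A.1, this event has probability at least $n^{-\gamma(\eta')-o(1)}$. Letting $\eta'\downarrow\eta$, the positive part of $w(Y+N-1)$ has expectation at least $n^{1-\gamma(\eta)-o(1)}$.

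*Negative part.* If $w>0$, then $Y>\eta\ell$ and $S-p\le2\beta(Y-\eta\ell)$. Hence $X\le-(\sigma+\mu\eta/J-o(1))\ell$. A negative integrand also requires $N<1-\eta\ell$.

By Lemma A.1, these three inequalities hold together with probability at most $n^{-\gamma(\eta)-c}$, for some $c>0$ and all large $n$. For any $\varepsilon>0$, the integrand is typically at most $Cn^{1+2\varepsilon}$ in absolute value. So the negative part is of smaller order than the positive part.

The gain is thus at least $n^{1-\gamma(\eta)-o(1)}$. Finally, $1-\gamma(\eta)\to\alpha$ as $\eta\to0$ and $J\to I$. ∎

### A.4 Proof of Proposition 3

Fix $J>I$.

#### A.4.1 Ironing at a Constant Bundle Value

By (3), choose $m$ with $\mathbb E(h+b_m)^2<J$. Put $\omega=\mathbf 1\cdot m\mathbf 1$. After a small perturbation of $m$, we may assume $\bar\omega:=\mathbb E\omega>0$.

On a block of $k$ groups, let $\mathbf m$ be the block-diagonal matrix with diagonal blocks $m(\theta^1),\dots,m(\theta^k)$. Define

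$$M=\frac{(\mathbf 1\cdot\mathbf m\mathbf 1)\,\mathbf m-(\mathbf m\mathbf 1)(\mathbf m\mathbf 1)^\top}{k\bar\omega},\qquad B=\mathbf f^{-1}\sum_{g,g'}\partial_g\partial_{g'}(M_{gg'}\mathbf f).$$

The matrix $M$ is positive semidefinite by Cauchy–Schwarz, and $M\mathbf 1=0$. The entry $M_{gg'}$ vanishes unless the valuations of the groups containing $g$ and $g'$ lie in the support of $m$.

Let $b=b_m$, $\psi=f^{-1}\operatorname{div}(fm\mathbf 1)$ and $e=b_{\omega m-(m\mathbf 1)(m\mathbf 1)^\top}$. These functions are smooth, compactly supported and centered. With subscripts $i,j$ denoting evaluation at $\theta^i,\theta^j$, differentiation gives

$$B=\sum_ib_i+\frac1{k\bar\omega}\Big[\sum_{i\ne j}\big(b_i(\omega_j-\bar\omega)-\psi_i\psi_j\big)+\sum_i(e_i-\bar\omega b_i)\Big].$$

Terms in the bracket with different index sets are orthogonal, so its $L^2$ norm is $O(k)$. Thus $H:=\sum_{i\le k}h(\theta^i)+B$ satisfies $\|H\|_2\le\sqrt k\,\|h+b\|_2+O(1)$. Fix $k$ so large that $J_k:=\mathbb EH^2/k\le J$.

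Now split the $n$ groups into blocks of size $k$, with fewer than $k$ groups left over. From here on, $M$ is the resulting block-diagonal matrix, with zeros for the leftover groups, and $B$ is defined from it by the same formula. Let $\nu_{g'}=\mathbf f^{-1}\sum_g\partial_g(M_{gg'}\mathbf f)$, and set

$$T=T_0+B,\qquad K=\theta\cdot\nabla T-2\nu\cdot\nabla T-\operatorname{tr}(M\nabla^2T),\qquad Q=\nabla T\cdot M\nabla T.$$

Each of $T,K,Q$ is a sum of i.i.d. block terms plus fewer than $k$ leftover terms. All these terms have finite moments of all orders, by Assumption 1.2 and the compact support of $m$.

**Lemma A.3.** *Let $A=a(S,T)$, where $a$ is locally Lipschitz, smooth in $T$, and smooth in both arguments off the line $S=p$. Suppose $a,Sa_S,a_T,a_{TT}$ grow at most polynomially. Put*

$$\varphi=AT-Sa_S-Ka_T+Qa_{TT}.$$

*If $A\ge0$ and $u$ is convex and Lipschitz, then $\mathbb E[A\,\theta\cdot\nabla u]\le\mathbb E[u\varphi]$. If $u$ is a Lipschitz function of $S$ alone, equality holds, whatever the sign of $A$.*

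*Proof.* By mollification, we may assume that $u$ is smooth with bounded first and second derivatives. Applying (1) to $uA$ gives

$$\mathbb E[A\,\theta\cdot\nabla u]=\mathbb E[u(AT_0-Sa_S-a_T\,\theta\cdot\nabla T)].$$

Since $M\mathbf 1=0$, we have $\operatorname{tr}(M\nabla^2u)=-\sum_{g<g'}M_{gg'}(\partial_g-\partial_{g'})^2u$. The value $S$ is constant along each of these directions. Also, $M_{gg'}$ vanishes near both ends of each corresponding segment in the orthant. Integrating by parts twice, with $S$ held fixed, gives

$$\mathbb E[A\operatorname{tr}(M\nabla^2u)]=\mathbb E\big[u\big(AB+a_T(2\nu\cdot\nabla T+\operatorname{tr}(M\nabla^2T))+a_{TT}Q\big)\big].$$

The left side is nonnegative in the first case and zero in the second. Add the two displays. ∎

Taking $A=1$ in the equality case and comparing with (1) gives $\mathbb E[T\mid S]=\mathbb E[T_0\mid S]$. Hence $\mathbb ET=0$ and $\operatorname{Cov}(S,T)=n\mu$. Taking $A=T$ and $u=1$ gives $\mathbb EK=\mathbb ET^2$. Together with Cauchy–Schwarz, this yields

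$$V:=\mathbb ET^2=\mathbb EK,\qquad n\mu^2/\sigma^2\le V\le Cn.\tag{4}$$

#### A.4.2 Deviations from Bundling Require Withholding Goods

Fix a mechanism with revenue $R\ge R^{\rm bd}_n$. Define

$$W=\{S\ge p\},\qquad W_0=\{p\le S\le p+\sqrt n\},\qquad \chi=\min\{1,(S-p)_+/\sqrt n\},$$

$$w=u-(S-p)_+,\qquad \bar w=\mathbb E[w\mid W],\qquad v=|w-\bar w|,$$

$$\tilde w=(w-\bar w)\chi,\qquad \Delta=\mathbb E[\chi D].$$

On $W$ we have $\sum_g\theta_g|\partial_gw|=D$ almost everywhere. The definition of $\bar w$ gives

$$|\mathbb E\tilde w|\le\mathbb E[v;W_0].\tag{5}$$

By Lemma A.2, both $\mathbb Eu$ and $\mathbb E(S-p)_+$ are at most $R^{\rm FB}_n-R_n^{\rm bd}\le C\ell$. Fix $\varepsilon>0$ and truncate each valuation at $n^{\varepsilon/3}$. This weakly lowers $u$, and typically leaves it unchanged. After truncation, changing one valuation moves $u$ by at most $n^{\varepsilon/3}$. McDiarmid's bounded-differences inequality then shows that, typically,

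$$u+v\le Cn^{1/2+\varepsilon}.\tag{6}$$

We use the following theorem of Bobkov and Houdré (1997). Suppose a probability density on $\mathbb R^d$ satisfies $\mathbb E|U-\mathbb EU|\le C_0\mathbb E\|\nabla U\|$ for all integrable, locally Lipschitz $U$, where the norm is Euclidean. Then its $n$-fold product satisfies the same inequality, with $C_0$ multiplied by a universal constant. Applied to log-valuations, this gives

$$\mathbb E|U-\mathbb EU|\le C\,\mathbb E\Big(\sum_g\theta_g^2(\partial_gU)^2\Big)^{1/2}\tag{7}$$

for every Lipschitz function $U$ of $\theta$.

**Lemma A.4.** *We have $\mathbb E[v;W]\le C\Delta+o_*$. For every $\vartheta\in(0,1)$ and $\varepsilon>0$,*

$$\mathbb E[v;\ p\le S\le n\mu-\vartheta\sigma\ell]\le Cn^{-\vartheta^2/2+\varepsilon}\Delta+o_*.$$

*In particular, $\mathbb E[v;W_0]\le Cn^{-1/2+\varepsilon}\Delta+o_*$ for every $\varepsilon>0$.*

*Proof.* We may assume $\varepsilon<1/8$. Let $\xi=\min\{s,n^\varepsilon\}-\mathbb E\min\{s,n^\varepsilon\}$. By Assumption 1.3,

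$$|\mathbb E[\xi U]|\le Cn^\varepsilon\,\mathbb E\sum_gx_g|\partial_gU|.$$

The Hahn–Banach theorem and the duality of $L^1$ and $L^\infty$ give a vector field $\tau$ (a Stein kernel) with $|\tau_g(x)|\le Cn^\varepsilon x_g$ and

$$\mathbb E[\xi U]=\mathbb E[\tau\cdot\nabla U]\quad\text{for all Lipschitz }U.\tag{8}$$

Let $\Xi=\sum_i\xi(\theta^i)$ and $\Gamma=\sum_i\mathbf 1\cdot\tau(\theta^i)$. Taking $U=s$ shows that $\mathbb E\Gamma\sim n\sigma^2$. Every $L^r$ norm of $\Gamma-\mathbb E\Gamma$ is $O(n^{1/2+\varepsilon})$. So typically $\Gamma=(1+o(1))n\sigma^2$ and $|\Xi-(S-n\mu)|\le1$.

Put $z=(S-n\mu)/(\sigma\sqrt n)$. Let $z_0$ be its value at $S=p$, and let $z_1=-\vartheta\sqrt{\ln n}$. For large $n$, we have $z_0+1<z_1<-1$. Define a continuous function $\zeta$ that vanishes outside $[z_0,0]$, is affine on $[-1,0]$, and satisfies

$$\zeta(z)=\begin{cases}\min\{1,z-z_0\},&z\in[z_0,z_1],\\ \exp\big(-(1-\varepsilon)(z_1^2-z^2)/2\big),&z\in[z_1,-1].\end{cases}$$

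Apply (8) to $v\zeta(z)$ in each group and sum. Since $\zeta\le C\chi$, we obtain

$$\mathbb E\left[v\left(\frac{\Gamma}{n\sigma^2}\zeta'(z)-\frac{\Xi}{\sigma\sqrt n}\zeta(z)\right)\right]\le Cn^{-1/2+\varepsilon}\Delta.$$

Typically, the factor multiplying $v$ is:

- at least $1/2$ on $[z_0,z_1]$;
- nonnegative on $[z_1,-1]$, where $\zeta'=-(1-\varepsilon)|z|\zeta$;
- at least $-Cn^{-\vartheta^2/2+\varepsilon}$ on $[-1,0]$.

Therefore

$$\mathbb E[v;z_0\le z\le z_1]\le Cn^{-\vartheta^2/2+\varepsilon}\big(\Delta+\mathbb E[v;W]\big)+o_*.\tag{9}$$

Next apply (7) to $\tilde w$. The integrand on the right is at most $\chi D+v\mathbf 1_{W_0}\|\theta\|/\sqrt n$, and typically $\|\theta\|\le C\sqrt n$. Using (5), we get

$$\mathbb E[v;W]\le\mathbb E|\tilde w|+\mathbb E[v;W_0]\le C\Delta+C\,\mathbb E[v;W_0]+o_*.$$

For every $\vartheta<1$ and all large $n$, we have $W_0\subseteq\{z_0\le z\le z_1\}$. So (9) with $\vartheta=1/2$ gives $\mathbb E[v;W_0]\le o(1)(\Delta+\mathbb E[v;W])+o_*$. Absorbing this term proves the first claim.

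Substituting the first claim into (9) proves the second. The third follows by taking $\vartheta$ close to one and reducing $\varepsilon$. ∎

#### A.4.3 Completing the Proof

Fix $\eta\in(0,1/4)$, put $\delta=\eta^2/4$, and fix $\varepsilon\in(0,\delta/5)$.

Choose a smooth nondecreasing $\kappa_0$ with $\kappa_0(z)=z$ for $z\le-2$ and $\kappa_0(z)=-1$ for $z\ge0$. Let $\kappa(T)=\sqrt n\,\kappa_0(T/\sqrt n)$. Then $\kappa\le-\sqrt n$, $|\kappa'|\le C$ and $|\kappa''|\le C/\sqrt n$. Define

$$y=(\ln(S/p))_+,\qquad A=\exp\big(\kappa(T)y-Vy^2/2\big).$$

Outside $W$ we have $A=1$. The bound $A\le e^{-\sqrt ny}$, inequality (4) and Lemma A.2 give, for large $n$,

$$1-A\ge c\chi\ \text{ everywhere},\qquad A\le n^{-\delta}\ \text{ if }S\ge p+\eta\sigma\ell.\tag{10}$$

Let $\varphi$ be as in Lemma A.3. Then $R\le\mathbb E[(1-A)\theta\cdot\nabla u]+\mathbb E[u(\varphi-1)]$, and the same relation holds with equality for bundling. Subtracting gives

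$$R-R_n^{\rm bd}+c\Delta\le\mathbb E[w(\varphi-1)].$$

Outside $W$, we have $\varphi=T$ and $w=u\ge0$. Also $\mathbb E\varphi=0$, by Lemma A.3 with $u=1$. Hence (2) gives

$$\mathbb E[\varphi;W]=-\mathbb E[T;W^c]=\mathbb E[T_0;W]=\mathbb P(W).$$

It follows that

$$R-R^{\rm bd}_n+c\Delta\le\mathbb E[uT_+;W^c]+\mathbb E[(w-\bar w)\varphi;W].\tag{11}$$

On $W$, direct differentiation gives $\varphi=\varphi_1+\varphi_2$, where

$$\varphi_1=A\big[T-\kappa+Vy(1-\kappa')\big],\qquad \varphi_2=A\big[\kappa'y(V-K)+(\kappa''y+\kappa'^2y^2)Q\big].$$

Note that $\varphi_1=0$ when $T\le-2\sqrt n$.

Typically, $|S-n\mu|$, $|T|$ and $|K-V|$ are at most $n^{1/2+\varepsilon}$, and $Q\le Cn$. In that case $y\le Cn^{-1/2+\varepsilon}$, and

$$|\varphi_1|\le Cn^{1/2+\varepsilon}A,\qquad|\varphi_2|\le Cn^{2\varepsilon}A.$$

Let $\chi_\eta(S)$ be zero below $p+\eta\sigma\ell$, one above $p+2\eta\sigma\ell$, and affine in between. We bound the right side of (11) in three steps.

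**Step 1: the remainder $\varphi_2$.** Split $W$ at $S=p+\eta\sigma\ell$. Below this point, use Lemma A.4 with $\vartheta=1/2$. Above it, use (10) and the first claim of that lemma. Since $\delta<1/8$, we obtain

$$\mathbb E[v|\varphi_2|;W]\le Cn^{2\varepsilon}(n^{-1/8+\varepsilon}+n^{-\delta})\Delta+o_*\le Cn^{3\varepsilon-\delta}\Delta+o_*.$$

**Step 2: $\varphi_1$ far from the bundle price.** View $\chi_\eta\varphi_1$ as a function of $(S,T)$ on the square $|S-n\mu|,|T|\le n^{1/2+\varepsilon}$.

On this square, the partial derivatives of $\chi_\eta$ and $\ln A$ are $O(n^{-1/2+\varepsilon})$. Those of the bracket in $\varphi_1$ are $O(n^\varepsilon)$. By (10), the function is therefore bounded by $Cn^{1/2+\varepsilon-\delta}$ and has Lipschitz constant at most $Cn^{2\varepsilon-\delta}$.

Truncate the summands of $S$ and $T$ to $[-n^\varepsilon,n^\varepsilon]$, project the resulting pair onto the square, and evaluate the function there. Call the result $\Phi$. Typically $\Phi=\chi_\eta\varphi_1$. Changing one group changes $\Phi$ by at most $Cn^{3\varepsilon-\delta}$.

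Reveal the groups one at a time, and let $\Phi_i$ and $\tilde w_i$ be the martingale differences of $\Phi$ and $\tilde w$. Then $|\Phi_i|\le Cn^{3\varepsilon-\delta}$. By Jensen's inequality and Assumption 1.3,

$$\mathbb E|\tilde w_i|\le C_f\,\mathbb E\sum_{g\text{ in group }i}\theta_g|\partial_g\tilde w|.$$

Since $S\le Cn$ on $W_0$, it follows that

$$|\operatorname{Cov}(\Phi,\tilde w)|=\Big|\sum_i\mathbb E[\Phi_i\tilde w_i]\Big|\le Cn^{3\varepsilon-\delta}\big(\Delta+\sqrt n\,\mathbb E[v;W_0]\big).$$

By (5), $|\mathbb E\Phi\,\mathbb E\tilde w|\le Cn^{1/2+\varepsilon-\delta}\,\mathbb E[v;W_0]$. For large $n$, we have $\chi=1$ wherever $\chi_\eta>0$. Lemma A.4 now gives

$$\big|\mathbb E[(w-\bar w)\chi_\eta\varphi_1;W]\big|\le|\mathbb E[\Phi\tilde w]|+o_*\le Cn^{4\varepsilon-\delta}\Delta+o_*.$$

**Step 3: the rare event.** The remaining integrands in (11) are $uT_+\mathbf 1_{W^c}$ and $(w-\bar w)(1-\chi_\eta)\varphi_1\mathbf 1_W$. Both vanish outside

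$$\mathcal B=\{S\le p+2\eta\sigma\ell,\ T\ge-2\sqrt n\}.$$

By (6), they contribute at most $Cn^{1+2\varepsilon}\mathbb P(\mathcal B)+o_*$.

On $\mathcal B$, we have

$$S-n\mu-\frac\mu{J_k}T\le-(1-2\eta-o(1))\sigma\ell.$$

The leftover groups typically contribute $o(\ell)$ to the left side. The rest is a sum of i.i.d. centered block terms, whose variance per group is $\sigma^2-\mu^2/J_k\le\sigma^2-\mu^2/J$. Lemma A.1 gives

$$\mathbb P(\mathcal B)\le n^{-\gamma+o(1)},\qquad\gamma=\frac{(1-2\eta)^2}{2\big(1-\mu^2/(\sigma^2J)\big)}.$$

**Conclusion.** Since $4\varepsilon<\delta$, Steps 1 and 2 contribute $o(1)\Delta+o_*$. Thus (11) becomes

$$R-R_n^{\rm bd}+\frac c2\Delta\le n^{1-\gamma+2\varepsilon+o(1)},$$

uniformly over the mechanisms considered.

Put $p'=p-\bar w$. On $W$ we have $t-p'=-(w-\bar w)-D$. By Lemma A.4,

$$\mathbb E\big[D+|t-p'|;\ S\ge p+\sqrt n\big]\le C\Delta+o_*.$$

Finally, $1-\gamma+2\varepsilon\to\alpha$ as $J\downarrow I$ and $\eta\to0$, including when $\alpha=-\infty$. Choose these parameters so that $1-\gamma+2\varepsilon<\alpha'$. ∎

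### A.5 Verifying Assumption 1 in the Examples

Parts 1 and 2 are immediate in all the examples.

For part 3 with $d=1$, comparing two independent draws gives $\mathbb E|U-\mathbb EU|\le2\int F(1-F)|U'|\,dx$. So it suffices that $F/(xf)$ is bounded near zero and $(1-F)/(xf)$ is bounded near infinity. This holds for gamma, Weibull and lognormal densities and in Example 1. Products inherit part 3 by replacing one coordinate at a time.

In Example 3, choose a box $P=(0,L)^d$ outside which $h\ge1$. On $P$, the score is bounded and $f$ lies between two positive constants. The uniform distribution on $P$ satisfies part 3 by the preceding argument. Hence, for some constant $U_0$,

$$\mathbb E[|U-U_0|;P]\le C\,\mathbb E\sum_gx_g|\partial_gU|.$$

For bounded $U$ with a finite right side, (1) applied to $|U-U_0|$ gives

$$\mathbb E[|U-U_0|;P^c]\le\mathbb E|x\cdot\nabla U|+C\,\mathbb E[|U-U_0|;P].$$

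This proves part 3 for bounded $U$. Truncation gives the general case.
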